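\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\veto}{veto}
\newcommand{\amin}{a_{\min}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cZ}{\mathcal Z}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{The sampling threshold for covering integer programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized rounding for a covering integer program scales a fractional solution by a factor $\alpha$ and rounds the variables independently. We determine when this distribution, \emph{conditioned on feasibility}, can be sampled efficiently. Let $\gamma = \ln(\Delta_1+1)/\amin$ be the parameter of Chen, Harris \& Srinivasan, where $\Delta_1$ is the largest column sum and $\amin$ is the smallest demand. Up to lower-order terms, the threshold is
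$$
\alpha - 1 - \ln \alpha = 2 \gamma .
$$
Above it, we draw exact samples in near-linear time and obtain an FPRAS for the probability of feasibility. Below it, both tasks are NP-hard. For set cover the threshold is $2 \ln \Delta_1$, twice the greedy ratio. The algorithm applies when the non-zero coefficients are not too small, and to arbitrary coefficients when the demands are slightly smoothed. Some such restriction is necessary.

The algorithm follows from a sampling local lemma for arbitrary monotone constraints whose criterion involves no dependency graph. The number of variables in a constraint is replaced by the expected number of them that equal one. Rows may therefore be arbitrarily long, and any two of them may intersect.
\end{abstract}

\section{Introduction}

A \emph{covering integer program} (CIP) asks for a cheap non-negative integer vector $x$ with $Ax \geq a$, where $A \in [0,1]^{m \times n}$ and every demand $a_k$ is at least one. Set multicover is the case of a $0/1$ matrix, and set cover has in addition $a_k = 1$. We use the parameters
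$$
\amin = \min_k a_k, \qquad \Delta_1 = \max_i \sum_k A_{ki}, \qquad \gamma = \frac{\ln(\Delta_1+1)}{\amin}.
$$

Fix a fractional solution $\hat x$, with $A \hat x \geq a$, and a scaling factor $\alpha > 1$. Let $p_i = \alpha \hat x_i$. We assume $p_i \leq 1$, which can be arranged by splitting a variable into copies. Randomized rounding draws $x$ from the product distribution $\mu$ on $\{0,1\}^n$ with marginals $p_i$. Our subject is the pair
$$
\cZ = \mu( Ax \geq a ), \qquad \qquad \nu = \mu( \, \cdot \mid Ax \geq a ).
$$
Among distributions on feasible solutions, $\nu$ is the closest to $\mu$ in relative entropy. When $\hat x$ is constant, $\nu$ is uniform on the covers of each size, and $\cZ$ is, up to normalization, the generating function of covers by size.

Raghavan \& Thompson \cite{RT87} take $\alpha$ so large that $\cZ$ is close to one. Then $\nu$ can be sampled by rejection, but $\alpha$ grows with $m$. When $\alpha$ depends only on column sparsity, $\cZ$ can be exponentially small, and the known rounding algorithms find ways around $\nu$. Srinivasan \cite{Srin99, Srin06} derandomizes lower bounds on the probability of success. Chen, Harris \& Srinivasan \cite{CHS} repair a sample from $\mu$ by partial resampling \cite{HS19}. This gives approximation ratio $1 + \gamma + O(\ln(1+\sqrt \gamma))$ and a negative correlation property, however long the rows are. Chekuri \& Quanrud \cite{CQ} repair the sample by alteration. We ask whether $\nu$ itself is accessible under column sparsity alone, and at what price in $\alpha$.

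There are two relevant lines of work. For a constant number of linear constraints, solutions can be counted by knapsack methods \cite{MS04, Dyer03}. For many constraints, the main tool is the sampling version of the Lov\'{a}sz Local Lemma (LLL); see Moitra \cite{Moitra}. Hermon, Sly \& Zhang \cite{HSZ} sample uniform solutions of monotone $r$-CNF formulas with variable degree up to a constant times $2^{r/2}$, matching the hardness result of \cite{BGGGS}. Qiu, Wang \& Zhang \cite{QWZ} give a perfect sampler for monotone CNF formulas. For general constraints, Liu, Wang, Yin, Zhang \& Zhou \cite{LWYZZ} recently reached the optimal scale $\chi D^2 \lesssim 1$; see also Achlioptas \cite{Ach} and Jain, Mizgerd \& Pham \cite{JMP}. Here $\chi$ is the failure probability of a constraint and $D$ is the degree of the dependency graph.

Column sparsity does not bound $D$. With rows of length $r$, the criterion $\chi D^2 \lesssim 1$ can force $\alpha$ to grow like $\ln r$. For rows of polynomial length, this is the same order as the union bound.

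\subsection{Our contributions}

Define $I(\alpha) = \alpha - 1 - \ln \alpha$. Our algorithmic results hold under the condition
\begin{equation}
\label{eq:easy}
I(\alpha) \geq 2 \gamma + \frac{4 \ln (\alpha \amin) + 6 \ln \kappa + 11}{\amin},
\end{equation}
where $\kappa \geq 1$ is a precision parameter, equal to one for $0/1$ matrices.

\begin{theorem}
\label{thm:cip}
Suppose that every non-zero entry of $A$ is at least $1/\kappa$ and that \eqref{eq:easy} holds. Then we can draw an exact sample from $\nu$ in expected time $O(\nnz(A) \log n)$, and there is an FPRAS for $\cZ$.
\end{theorem}

The term $2 \gamma$ cannot be improved.

\begin{theorem}
\label{thm:hard}
There is an absolute constant $c$ with the following property. Fix positive integers $a, \Delta$ and a rational $\alpha > 1$, put $\gamma = \ln(\Delta+1)/a$, and suppose that
\begin{equation}
\label{eq:hard}
I(\alpha) \leq 2 \gamma - \frac{4 \ln (\alpha a) + c}{a}.
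\end{equation}
Consider instances with a $0/1$ matrix, all demands equal to $a$, and $\Delta_1 \leq \Delta$. Unless $\mathrm{NP} = \mathrm{RP}$, no randomized polynomial-time algorithm samples from $\nu$ within total variation distance $1/4$, or estimates $\cZ$ within a factor of two.
\end{theorem}

For each fixed $\gamma > 0$, the two bounds meet as $\amin \to \infty$, at the root of $I(\alpha) = 2\gamma$. This root is $1 + 2 \sqrt \gamma + O(\gamma)$ for small $\gamma$, and $2 \gamma + \ln \gamma + O(1)$ for large $\gamma$. For set cover, the transition occurs at $\alpha = 2 \ln \Delta_1 \pm O(\ln \ln \Delta_1)$.

By comparison, $\nu$ already has expected cost close to $\alpha$ times that of $\hat x$ once $I(\alpha)$ slightly exceeds $\gamma$ (Section~\ref{sec:neg}). So the price of being able to sample $\nu$ is to double $\gamma$. In particular, for large $\gamma$ the algorithm of \cite{CHS} runs at a scaling factor where exact conditioning is intractable.

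Theorem~\ref{thm:cip} fails without a lower bound on the entries: sampling is then NP-hard for every $\alpha$, even when $\Delta_1 = 1$ (Proposition~\ref{prop:tiny}). This obstruction disappears if each demand is perturbed by independent logistic noise of scale $1/\kappa$. Conditioning on the perturbed constraints gives
$$
\nu_\kappa(x) = \frac{\mu(x)}{\cZ_\kappa} \prod_k \frac{1}{1 + e^{\kappa (a_k - A_k \bullet x)}},
$$
where $\cZ_\kappa$ is the normalizing constant.

\begin{theorem}
\label{thm:smooth}
Let $A \in [0,1]^{m \times n}$ be arbitrary. Suppose that $\kappa \geq \max(1, \ln \alpha)$ and that \eqref{eq:easy} holds. Then we can draw an exact sample from $\nu_\kappa$ in expected time $O(\nnz(A) \log n)$, and there is an FPRAS for $\cZ_\kappa$.
\end{theorem}

Here every variable may appear in every constraint. Both algorithms come from one local lemma, which does not need linearity. For hard constraints it reads as follows.

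\begin{theorem}
\label{thm:mono}
Let $\mu$ be a product distribution on $\{0,1\}^n$ with marginals $p_i$. Consider $m$ increasing events, where event $k$ is determined by a set $V_k$ of variables and fails with probability $\chi_k < 1$. Suppose that every variable $i$ satisfies
$$
\sum_{k : \, i \in V_k} \Bigl( 1 + \sum_{j \in V_k} p_j \Bigr)^2 \sqrt{\chi_k} \leq \frac{1}{60}.
$$
Then we can sample exactly from $\mu$ conditioned on all the events, using $O(\sum_k |V_k| \log n)$ membership queries in expectation. There is also an FPRAS for the probability of their intersection.
\end{theorem}

The algorithm is coupling from the past \cite{PW96} with the anti-monotone bounding chain of \cite{HN98}, run as a systematic scan as in \cite{QWZ}. From \cite{HSZ} we take the plan of following a shortest path of failures through space-time and charging every second step. That plan treats two constraints as adjacent whenever they share a variable, which is too expensive for long rows. The main new ingredient is a sparse \emph{random} adjacency relation, together with an inequality (Lemma~\ref{lem:ghost}) showing that non-adjacent failures can be charged as if they were independent. Its proof uses random sets modelled on the resampled sets of \cite{CHS}.

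\subsection{Outline}

Section~\ref{sec:alg} presents the sampler and proves the general local lemma. Section~\ref{sec:cip} specializes it to CIPs. Section~\ref{sec:lb} contains the hardness results. Section~\ref{sec:neg} bounds the marginals and correlations of $\nu$. Appendix~\ref{app:lll} compares our criterion with those based on dependency graphs and lists the cases that remain open.

\subsection{Notation}

We let $[n] = \{1, \dots, n\}$ and use $\bullet$ for the dot product. The vector $x^{i \to b}$ is $x$ with coordinate $i$ replaced by $b$. The words \emph{increasing} and \emph{decreasing} are meant weakly and refer to the coordinatewise order. We often use Harris's inequality \cite{Harris60}: under a product distribution, $\bE[gh] \geq \bE[g] \bE[h]$ for increasing functions $g, h$.

The matrix $A$ has $\nnz(A)$ non-zero entries. We assume that $n \geq 2$ and that no column is zero. Running times count arithmetic operations, exponentials and uniform random draws at unit cost.

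\section{The sampling algorithm}
\label{sec:alg}

The following definition covers hard and smoothed constraints at once.

\begin{definition}
\label{def:con}
A \emph{monotone constraint} with \emph{influence vector} $M \in [0,1]^n$ is a function $\psi : \{0,1\}^n \to [0,1]$ such that, writing $f = 1 - \psi$, all $x$ and $j$ satisfy
\begin{equation}
\label{eq:con}
\psi(x^{j \to 0}) = \psi(x^{j \to 1}) \bigl( 1 - M_j f(x^{j \to 0}) \bigr).
\end{equation}
\end{definition}

We need two examples.
\begin{enumerate}
\item The indicator of an increasing event determined by a set $V$ satisfies \eqref{eq:con}, with $M_j = 1$ for $j \in V$ and $M_j = 0$ otherwise.
\item The function $\psi(x) = 1/(1 + e^{\kappa(a_k - A_k \bullet x)})$ satisfies \eqref{eq:con} with $M_j = 1 - e^{-\kappa A_{kj}}$. Indeed, if $\psi(x^{j \to 0}) = 1/(1+E)$, then $\psi(x^{j \to 1}) = 1/(1 + (1-M_j)E)$ and $1 - M_j f(x^{j \to 0}) = (1 + (1-M_j) E)/(1+E)$.
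\end{enumerate}

Equation \eqref{eq:con} can be rewritten as $f(x^{j \to 1}) = f(x^{j \to 0})(1 - M_j \psi(x^{j \to 1}))$. Changing one coordinate at a time, we get
\begin{equation}
\label{eq:lip}
f(x) \prod_{j : \, x_j < y_j} (1 - M_j) \ \leq \ f(y) \ \leq \ f(x) \qquad \text{whenever $x \leq y$.}
\end{equation}

Throughout this section, $\mu$ is any product distribution with marginals $p_i$, and $\psi_1, \dots, \psi_m$ are monotone constraints with influence vectors $M_1, \dots, M_m$. We set
$$
f_k = 1 - \psi_k, \qquad \chi_k = \bE_\mu[f_k], \qquad W_k = 1 + \sum_j M_{kj} p_j,
$$
and we define $w = \prod_k \psi_k$, $\cZ = \bE_\mu[w]$ and $\nu(x) = \mu(x) w(x)/\cZ$. Harris's inequality gives $\cZ \geq \prod_k (1 - \chi_k)$.

\begin{theorem}
\label{thm:main}
Suppose that $\chi_k \leq 1/2$ for all $k$, and that
\begin{equation}
\label{eq:crit}
\sum_k M_{ki} W_k^2 \sqrt{\chi_k} \leq \frac{1}{60} \qquad \text{for all $i$.}
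\end{equation}
Then Algorithm~\ref{alg:sample} returns an exact sample from $\nu$ after $O(\log n)$ sweeps in expectation. For $\epsilon \in (0,1]$, with $O(m^2/\epsilon^2)$ calls to it we can estimate $\cZ$ within a factor $1 \pm \epsilon$ with probability at least $3/4$.
\end{theorem}

Theorem~\ref{thm:mono} is the case of the first example. There \eqref{eq:crit} itself forces $\chi_k \leq 1/2$, unless $V_k$ is empty, in which case $\chi_k = 0$.

\subsection{The chain and its bounds}

To \emph{update} variable $i$, we draw a proposal $Y \sim \text{Bernoulli}(p_i)$. For each $k$ we also draw $C_k \sim \text{Bernoulli}(M_{ki})$ and a uniform $\xi_k \in [0,1)$. All these choices are independent, and constraints with $M_{ki} = 0$ can be skipped. Define
$$
\veto(x) = \begin{cases} 1 & \text{if $C_k = 1$ and $\xi_k < f_k(x^{i \to 0})$ for some $k$,} \\ 0 & \text{otherwise.} \end{cases}
$$
The update sets $x_i \gets 1$ if $Y = 1$, and $x_i \gets x_i \cdot \veto(x)$ if $Y = 0$. A \emph{sweep} updates the variables $1, \dots, n$ in order.

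An update moves $x^{i \to 0}$ to $x^{i \to 1}$ with probability $p_i$. It makes the reverse move with probability $(1-p_i) \prod_k (1 - M_{ki} f_k(x^{i \to 0}))$. By \eqref{eq:con} these satisfy detailed balance for $\nu$, so a sweep preserves $\nu$.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\For{$T = 1, 2, 4, \dots$}
  \State $L \gets (0, \dots, 0)$ and $U \gets (1, \dots, 1)$
  \For{$t = -T, \dots, 0$}
    \For{$i = 1, \dots, n$}
      \State Draw $Y, C, \xi$ for the pair $(i,t)$, reusing them if they were drawn before
      \If{$Y = 1$} $L_i \gets 1$ and $U_i \gets 1$
      \Else{} $L_i \gets L_i \cdot \veto(U)$ and $U_i \gets U_i \cdot \veto(L)$
      \EndIf
    \EndFor
  \EndFor
  \If{$L = U$} \Return $L$
  \EndIf
\EndFor
\end{algorithmic}
\caption{The SAMPLE algorithm}
\label{alg:sample}
\end{algorithm}

The function $\veto$ is decreasing and ignores coordinate $i$. Hence any copy $x$ of the chain that uses the same random choices satisfies $L \leq x \leq U$ throughout. The work lies in showing that the bounds meet quickly.

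\begin{lemma}
\label{lem:coal}
Assume \eqref{eq:crit} and let $T \geq 1$. Start from $L = (0, \dots, 0)$ and $U = (1, \dots, 1)$, and perform $T+1$ sweeps. Then $\Pr(L \neq U) \leq n 2^{-T}$.
\end{lemma}

\subsection{A decoupling inequality}

We first explain the idea for hard constraints. Suppose that one constraint has failed, so that many of its variables are known to be zero. A second constraint that overlaps it is now more likely to fail. Give the second constraint a fresh ``ghost''\ sample of its variables, and call the two constraints adjacent if the ghost has a one in the overlap.

If they are not adjacent, the ghost values can be substituted on the overlap without repairing the failure. The substitution restores the original distribution, so the failure can be charged at its unconditional probability. At the same time, a ghost has fewer than $W_k$ ones in expectation, so adjacency is sparse even when rows are long.

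For smoothed constraints, the set of variables of a constraint is replaced by a random \emph{scope}.

\begin{lemma}
\label{lem:ghost}
Let $Y$ have a product distribution on $\{0,1\}^\Omega$, with $\Omega$ finite. For $r \in [\ell]$, let $1 - f_r$ be a monotone constraint on $\{0,1\}^\Omega$ with influence vector $M_r$. Independently of $Y$ and of each other, draw
\begin{enumerate}
\item a uniform $\xi_r \in [0,1)$;
\item a scope $S_r \subseteq \Omega$, containing each $u$ independently with probability $M_{ru}$;
\item a ghost set $G_r$, distributed as $\{u : Y_u = 1\}$.
\end{enumerate}
Then
$$
\Pr \bigl( \text{$\xi_r < f_r(Y)$ for all $r$, and $G_r \cap S_r \cap S_q = \emptyset$ for all $q < r$} \bigr) \leq \prod_{r=1}^{\ell} \bE[f_r(Y)].
$$
\end{lemma}

\begin{proof}
Let $Z_r = \{u \in S_r : Y_u = 0\}$. Let $\mathcal E_r$ be the event that $\xi_r < f_r(Y)$ and that $G_r \cap Z_r$ is disjoint from $Z_1 \cup \dots \cup Z_{r-1}$. The event in the statement implies all of $\mathcal E_1, \dots, \mathcal E_\ell$.

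Fix $r$. For all $q < r$, condition on $\xi_q < f_q(Y)$ and on the values of $Z_q$ and $G_q$. This determines whether $\mathcal E_1, \dots, \mathcal E_{r-1}$ hold. So it suffices to show that $\mathcal E_r$ has conditional probability at most $\bE[f_r(Y)]$.

Put $O = Z_1 \cup \dots \cup Z_{r-1}$. Then $Y$ vanishes on $O$. By Bayes' rule, the conditional law of $Y$ outside $O$ is its original product law, reweighted by a constant multiple of
$$
h(y) = \prod_{q < r} \Bigl( f_q(y) \prod_{u \notin O : \, y_u = 0} (1 - M_{qu}) \Bigr),
$$
where $y$ is extended by zeros on $O$. Raising a coordinate $u \notin O$ from zero to one replaces $f_q(y)(1 - M_{qu})$ by $f_q(y^{u \to 1})$. Hence $h$ is increasing, by \eqref{eq:lip}.

Now condition also on $Y = y$. As $y$ vanishes on $O$, we have $Z_r \cap O = S_r \cap O$. By \eqref{eq:lip} again, the probability of $\mathcal E_r$ is
$$
f_r(y) \ \bE_{G_r} \Bigl[ \prod_{u \in G_r \cap O} (1 - M_{ru}) \Bigr] \ \leq \ \bE_{G_r} \bigl[ f_r(y + \mathbf 1_{G_r \cap O}) \bigr] \ =: \ g(y).
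$$
The function $g$ is decreasing. Its mean under the original product law outside $O$ is exactly $\bE[f_r(Y)]$, since $G_r$ supplies correctly distributed values on $O$. By Harris's inequality, reweighting by the increasing function $h$ cannot raise this mean.
\end{proof}

\subsection{Witnesses for non-coalescence}

Number the sweeps of Lemma~\ref{lem:coal} as $0, \dots, T$. A \emph{site} $(i,t)$ is the update of variable $i$ in sweep $t$, and $Y_{i,t}$ is its proposal. A \emph{test} is a triple $e = (i,t,k)$ with $t \geq 1$. We write $C_e, \xi_e$ for the choices made for constraint $k$ at site $(i,t)$, and we abbreviate $\chi_e = \chi_k$.

The \emph{window} of $e$ consists of the site $(i,t)$ and the $n-1$ sites just before it. It contains one site of each variable, and its proposals form a vector $Y^e$ with law $\mu$. Let $F_e$ be the indicator of the event $\xi_e < f_k(Y^e)$.

A proposal of one always sets the lower bound to one. So the bounds $L, U$ just before site $(i,t)$ satisfy
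\begin{equation}
\label{eq:free}
f_k(U^{i \to 0}) \leq f_k(L^{i \to 0}) \leq f_k(Y^e) \qquad \text{if $Y_{i,t} = 0$.}
\end{equation}
Call $e$ \emph{ambiguous} if $Y_{i,t} = 0$, $C_e = 1$ and $f_k(U^{i \to 0}) \leq \xi_e < f_k(L^{i \to 0})$.

\begin{proposition}
\label{prop:scope}
We can attach random sets $S_e, G_e \subseteq [n]$ to each test $e = (i,t,k)$ so that the following hold.
\begin{enumerate}
\item[(a)] Given the proposals, all the variables $C_e, F_e, S_e, G_e$ are mutually independent. The bits $C_e$ and $F_e$ have means $M_{ki}$ and $f_k(Y^e)$. Each $j$ lies independently in $S_e$ with probability $M_{kj}$, and in $G_e$ with probability $p_j$.
\item[(b)] If $e$ is ambiguous, then $S_e$ contains a variable $j \neq i$ with $L_j < U_j$ just before site $(i,t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Draw the sets $G_e$ independently of everything else. Reveal all proposals, all bits $C_e$, and the random choices of sweep $0$. Then process the tests in time order. On reaching $e$, the past determines $L$ and $U$, while $\xi_e$ is still uniform. Let $J = \{ j \neq i : L_j < U_j \}$, and reveal $F_e$.

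By \eqref{eq:free}, $e$ can be ambiguous only if $Y_{i,t} = 0$ and $C_e = F_e = 1$. In that case, by \eqref{eq:lip} and \eqref{eq:free}, it is ambiguous with conditional probability
$$
\frac{f_k(L^{i \to 0}) - f_k(U^{i \to 0})}{f_k(Y^e)} \leq 1 - \prod_{j \in J} (1 - M_{kj}).
$$
The right side is the probability that a set with the law required of $S_e$ meets $J$. We can therefore draw $S_e$ jointly with $\xi_e$ so that (b) holds and $S_e$ has this law given the past and $F_e$. Given the past, $F_e$ and $S_e$ are then independent, with laws that depend only on the proposals. This proves (a).
\end{proof}

Two tests $e = (i,t,k)$ and $e' = (i',t',k')$ \emph{touch} if $|t - t'| \leq 1$ and one of the following statements holds:
\begin{enumerate}
\item[(L1)] $i' \in S_e$;
\item[(L2)] $i \in S_{e'}$;
\item[(L3)] $j \in S_e \cap S_{e'} \cap G_e$, for some variable $j$;
\item[(L4)] $j \in S_e \cap S_{e'} \cap G_{e'}$, for some variable $j$.
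\end{enumerate}
This relation is symmetric.

\begin{definition}
A \emph{strand} consists of a variable $i$, a non-empty interval of sweeps in $[T]$, and one test $(i,t,k_t)$ for each $t$ in the interval.

A \emph{witness} is a sequence of strands $R_1, \dots, R_\ell$ on pairwise disjoint sets of sites, of which $R_1$ and no other begins in sweep $1$, together with a \emph{link} for each $r < \ell$. The link specifies tests $e \in R_r$ and $e' \in R_{r+1}$ whose sweeps differ by at most one, and one of the statements (L1)--(L4), including the value of $j$ where relevant.

The witness \emph{occurs} if both of the following events hold.
\begin{enumerate}
\item[$(\mathcal P)$] Every test of the witness has $C_e = 1$, and every link statement is true. For $r \geq 2$, the variable of $R_r$ has proposal one in the sweep just before $R_r$ begins.
\item[$(\mathcal N)$] Every test of the witness has $F_e = 1$. No test of $R_r$ touches a test of $R_s$ when $|r - s| \geq 2$.
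\end{enumerate}
\end{definition}

\begin{proposition}
\label{prop:exists}
If $L \neq U$ after sweep $T$, then a witness with at least $T$ tests occurs.
\end{proposition}

\begin{proof}
Call a site $(i,t)$ with $t \geq 1$ \emph{held} if $Y_{i,t} = 0$ and $U_i = 1$ after the update. A held site has $\veto(L) = 1$, so by \eqref{eq:free} it has a test with $C_e = F_e = 1$. Choose one such test, taking an ambiguous one if possible.

Each maximal interval of held sites of one variable now forms a strand, which we call \emph{actual}. Suppose an actual strand begins at $(i,t)$ with $t \geq 2$. Then $U_i = 1$ after site $(i,t-1)$, and that site is not held, so $Y_{i,t-1} = 1$. Form a graph on the actual strands by joining two of them when they contain touching tests.

Call a site $(i,t)$ with $t \geq 1$ \emph{uncertain} if $L_i < U_i$ after the update. Uncertain sites are held. Consider an uncertain site $(i,t)$ with $t \geq 2$. If $(i,t-1)$ is uncertain, it belongs to the same actual strand. Otherwise $L_i = U_i = 1$ before the update, $\veto(L) = 1$ and $\veto(U) = 0$. The chosen test $e$ is then ambiguous, so $S_e$ contains a variable $j \neq i$ with $L_j < U_j$. The latest site of $j$ lies in sweep $t-1$ or $t$ and is uncertain. Its strand is adjacent to that of $(i,t)$, by (L1).

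In both cases we have moved to an earlier uncertain site in the same component of the graph. Starting in sweep $T$, we eventually reach sweep $1$. So there is a path from a strand that meets sweep $1$ to a strand that meets sweep $T$. Take a shortest such path. Only its first strand meets sweep $1$, and non-consecutive strands are non-adjacent. Choosing a true link for each edge gives a witness that occurs. Linked tests are at most one sweep apart, so the witness has a test in each of the sweeps $1, \dots, T$.
\end{proof}

\begin{proposition}
\label{prop:prob}
A fixed witness occurs with probability at most $\Pr(\mathcal P) \prod_e \sqrt{\chi_e}$, where $e$ ranges over its tests.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:scope}(a), we may compute as if the variables $\xi_e$ defining the bits $F_e$ were independent of everything else. The event $\mathcal P$ is increasing in the independent bits that make up $Y, C, S, G$, and does not involve $\xi$. For fixed $\xi$, the event $\mathcal N$ is decreasing in these bits. Harris's inequality gives $\Pr(\mathcal P \cap \mathcal N) \leq \Pr(\mathcal P) \Pr(\mathcal N)$.

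To bound $\Pr(\mathcal N)$, let $\Omega$ be the set of sites. Regard a test $e = (i,t,k)$ as the monotone constraint $Y \mapsto \psi_k(Y^e)$, with influence zero outside its window. Regard $S_e$ and $G_e$ as subsets of that window. Ghost values outside the window play no role in Lemma~\ref{lem:ghost}, so we may fill them in independently.

Take two distinct tests $e, e'$ from the odd-numbered strands. If they belong to the same strand, or their sweeps differ by at least two, then their windows are disjoint. Otherwise $\mathcal N$ says that (L3) fails for them. In every case, $\mathcal N$ implies that $G_e \cap S_e \cap S_{e'}$ is empty as a set of sites. Lemma~\ref{lem:ghost} therefore bounds $\Pr(\mathcal N)$ by the product of $\chi_e$ over the tests of the odd-numbered strands. The same holds for the even-numbered strands. Now take the geometric mean of the two bounds.
\end{proof}

\subsection{Summing over witnesses}

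\begin{proof}[Proof of Lemma~\ref{lem:coal}]
Put $b_k = 2 \sqrt{\chi_k}$ and $\delta = 1/30$. Then \eqref{eq:crit} says that
\begin{equation}
\label{eq:b}
\sum_k M_{ki} W_k^2 b_k \leq \delta \qquad \text{for all $i$.}
\end{equation}
The \emph{weight} of a witness is $\Pr(\mathcal P)$ times the product of $b_k$ over its tests $(i,t,k)$. By Propositions~\ref{prop:exists} and~\ref{prop:prob}, it suffices to show that the total weight of all witnesses is at most $n$.

A \emph{marked witness} is a witness with a distinguished test $(i,t,k)$ in its last strand. Its \emph{value} is $W_k$ times the weight. Let $Q_\ell$ be the total value of the marked witnesses with $\ell$ strands. Since $W_k \geq 1$, it suffices to bound $\sum_\ell Q_\ell$.

For $\ell = 1$ we choose the variable, the length $u$ of the strand, the position of the mark, and one constraint for each sweep. By \eqref{eq:b},
$$
Q_1 \leq n \sum_{u \geq 1} u \delta^u \leq n/2.
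$$

A marked witness with $\ell+1$ strands extends a unique marked witness with $\ell$ strands, whose mark $e = (i,t,k)$ is the test from which the last link leaves. Fix the shorter witness, and let $e' = (i',t',k')$ be the other end of the new link. There are three choices of $t'$ and four types of link. If the new strand has length $u$, there are $u$ positions for $e'$ within it and $u$ positions for the new mark. Fix these choices. To pay for the new mark, we allow every new test the factor $W$ of its own constraint.

The event $\mathcal P$ requires certain independent bits to equal one. The new proposal bit and all bits of new tests are fresh, because strands are disjoint. The bits of $S_e$ and $G_e$ are fresh too, except possibly at one variable $j_0$ used by the previous link. Let $\omega_j = M_{kj} p_j$ for $j \neq j_0$, and let $\omega_{j_0} = 1$ if $j_0$ exists. Then $\sum_j \omega_j \leq W_k$. The new proposal bit, the bit $C_{e'}$ and the new link together multiply $\Pr(\mathcal P)$ by at most
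\begin{align*}
& \omega_{i'} M_{k'i'} && \text{for (L1),} \\
& M_{k'i} \cdot p_{i'} M_{k'i'} && \text{for (L2),} \\
& \omega_j M_{k'j} \cdot p_{i'} M_{k'i'} && \text{for (L3) and (L4).}
\end{align*}
Multiply each expression by $W_{k'} b_{k'}$, and sum over $i'$, $k'$ and, where present, $j$. Using $\sum_{i'} p_{i'} M_{k'i'} \leq W_{k'}$ and \eqref{eq:b}, each of the four sums is at most $W_k \delta$. Whatever $i'$ is, each of the other $u - 1$ new tests contributes a factor of at most $\sum_{q} M_{q i'} W_q b_q \leq \delta$.

The factor $W_k$ is already part of the value of the shorter witness. Therefore
$$
Q_{\ell+1} \leq 12 \sum_{u \geq 1} u^2 \delta^u \cdot Q_\ell = \frac{12 \delta (1+\delta)}{(1-\delta)^3} \, Q_\ell \leq Q_\ell / 2,
$$
and so $\sum_\ell Q_\ell \leq n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:coal}, the algorithm reaches a given $T \geq 2$ with probability at most $n 2^{-T/2}$. So it halts almost surely, after $O(\log n)$ sweeps in expectation.

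For exactness we use the argument of \cite{PW96}. Start a copy of the chain just before sweep $-T'$, from an independent sample of $\nu$. Its state after sweep $0$ has law $\nu$. This state equals the output whenever the algorithm halts with $T \leq T'$. Letting $T' \to \infty$ shows that the output has law $\nu$.

For counting, let $\nu^{(k)}$ be the distribution defined by the first $k-1$ constraints. These still satisfy \eqref{eq:crit}. We have $\cZ = \prod_k \rho_k$, where $\rho_k = \bE_{\nu^{(k)}}[\psi_k]$. Harris's inequality gives $\rho_k \geq 1 - \chi_k \geq 1/2$. So under $\nu^{(k)}$, the variance of $\psi_k$ is at most $\rho_k(1 - \rho_k) \leq \rho_k^2$. Estimate each $\rho_k$ by averaging $s = \lceil 16 m/\epsilon^2 \rceil$ independent samples. The product of the estimates has mean $\cZ$ and relative variance at most $(1 + 1/s)^m - 1 \leq \epsilon^2/8$. Chebyshev's inequality completes the proof.
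\end{proof}

\section{The criterion in terms of $\amin$ and $\Delta_1$}
\label{sec:cip}

We return to CIPs, with $p = \alpha \hat x$. For Theorem~\ref{thm:cip} we use the first example after Definition~\ref{def:con}, and for Theorem~\ref{thm:smooth} we use the second.

\begin{proposition}
\label{prop:param}
Let $z_k = A_k \bullet \hat x$. Consider either hard constraints whose non-zero entries are at least $1/\kappa$, or smoothed constraints with $\kappa \geq \max(1, \ln \alpha)$. Then
$$
M_{ki} \leq \kappa A_{ki}, \qquad W_k \leq 2 \kappa \alpha z_k, \qquad \chi_k \leq e^{-z_k I(\alpha)}.
$$
\end{proposition}

\begin{proof}
The first bound is immediate in both cases. It gives $W_k \leq 1 + \kappa \alpha z_k$, and the second bound follows since $\kappa, \alpha, z_k \geq 1$.

Let $\theta = \ln \alpha$. In both cases $f_k(x) \leq e^{\theta (a_k - A_k \bullet x)}$. For smoothed constraints this holds because $E/(1+E) \leq \min(1,E) \leq E^{\theta/\kappa}$ for $E > 0$. By concavity, $1 - e^{-\theta A_{ki}} \geq A_{ki}(1 - e^{-\theta})$. As $a_k \leq z_k$, we obtain
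\[
\chi_k \leq e^{\theta z_k} \prod_i \bigl( 1 - p_i A_{ki} (1 - e^{-\theta}) \bigr) \leq e^{z_k \ln \alpha - z_k (\alpha - 1)}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:cip} and~\ref{thm:smooth}]
Condition \eqref{eq:easy} implies $\amin I(\alpha) \geq 11$. Hence $\chi_k \leq 1/2$, and the function $z^2 e^{-z I(\alpha)/2}$ is decreasing for $z \geq \amin$. By Proposition~\ref{prop:param} and \eqref{eq:easy},
$$
\sum_k M_{ki} W_k^2 \sqrt{\chi_k} \leq 4 \kappa^3 \Delta_1 (\alpha \amin)^2 e^{-\amin I(\alpha)/2} \leq 4 e^{-11/2} < \frac{1}{60}.
$$
So Theorem~\ref{thm:main} applies. If we maintain the row sums $A_k \bullet L$ and $A_k \bullet U$, a sweep takes $O(\nnz(A))$ time.
\end{proof}

The smoothed distribution is concentrated on nearly feasible vectors. Under the distribution defined by the other constraints, $\psi_k$ has mean at least $1/2$. Hence $\nu_\kappa( A_k \bullet x \leq a_k - \sigma ) \leq 2 e^{-\kappa \sigma}$ for every $\sigma > 0$. Note that $\kappa$ enters \eqref{eq:easy} only through its logarithm.

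\section{Lower bounds for sampling and counting}
\label{sec:lb}

We reduce from vertex cover. Write $\tau(H)$ for the size of a minimum vertex cover of a graph $H$.

\begin{theorem}[\cite{AK00, CC06}]
\label{thm:vc}
There is a constant $\epsilon_0 \in (0,1)$ such that, given a $3$-regular graph $H$ on $N$ vertices and an integer $K$, it is NP-hard to distinguish $\tau(H) \leq K$ from $\tau(H) \geq K + \epsilon_0 N$.
\end{theorem}

\subsection{Hardness below the threshold}

As in the construction of \cite{BGGGS} for monotone CNF formulas, each constraint is split between two blocks of variables. For larger demands a block has many states, and we use convexity to show that only two of them matter.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Choose $c$ so that $e^{c/2} = 200/\epsilon_0$. Condition \eqref{eq:hard} says that
\begin{equation}
\label{eq:hard2}
(\Delta+1) e^{-a I(\alpha)/2} \geq e^{c/2} (\alpha a)^2.
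\end{equation}
In particular $\Delta \geq 3$, so $B = \lfloor \Delta/3 \rfloor$ is at least $(\Delta+1)/6$. Let $h = \lceil a/2 \rceil - 1$.

\smallskip \noindent \emph{Blocks.} The value $h$ is a mode of the Poisson distribution with mean $a/2$. By Markov's inequality, this distribution gives mass at least $1/2$ to $\{0, \dots, a-1\}$, and hence mass at least $1/(2a)$ to $h$. Changing the mean to $\alpha a/2$ multiplies the mass at $h$ by $e^{-a I(\alpha)/2} \alpha^{h - a/2} \geq e^{-a I(\alpha)/2}/\alpha$. So we can fix an integer $r \geq \alpha a$ such that $X \sim \text{Binomial}(r, \alpha a/(2r))$ satisfies
\begin{equation}
\label{eq:pmf}
\Pr(X = h) \geq \frac{e^{-a I(\alpha)/2}}{4 \alpha a}.
\end{equation}
A \emph{block} is a set of $r$ variables, each with $\hat x_i = a/(2r)$. Under $\mu$, its sum is distributed as $X$.

\smallskip \noindent \emph{The instance.} Give each vertex of $H$ its own $B$ blocks. For each edge $uv$, each block of $u$ and each block of $v$, add a row of demand $a$ containing the variables of the two blocks. If $a$ is even, add to each row a private variable with $\hat x_i = 1/\alpha$, which always equals one. Then $A \hat x \geq a$ and $\Delta_1 \leq 3B \leq \Delta$. For either parity, a row holds exactly when its two block sums add up to at least $2h+1$.

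Let $y_v$ be the smallest block sum at $v$, capped at $2h+1$. The vector $x$ is feasible if and only if $y_u + y_v \geq 2h+1$ for every edge $uv$. In that case we call the profile $y$ feasible, and $K(y) = \{v : y_v \geq h+1\}$ is a vertex cover. There are at most $(a+1)^N$ profiles.

\smallskip \noindent \emph{The probability of a profile.} The values $y_v$ are independent. For $0 \leq j \leq 2h+1$ we have $\mu(y_v \geq j) = e^{-\Lambda(j)}$, where $\Lambda(j) = -B \ln \Pr(X \geq j)$. The increments
$$
g_j = \Lambda(j+1) - \Lambda(j) = -B \ln \bigl( 1 - \Pr(X = j \mid X \geq j) \bigr)
$$
are non-negative. They increase with $j$, because the binomial distribution is log-concave. By \eqref{eq:hard2} and \eqref{eq:pmf},
\begin{equation}
\label{eq:g}
g_h \geq B \Pr(X = h) \geq \frac{e^{c/2} \alpha a}{24} \geq \frac{8 \ln(a+1)}{\epsilon_0}.
\end{equation}

For every profile $y$,
$$
\sum_v \Lambda(y_v) = N \Lambda(h) + g_h |K(y)| + \sum_{j=1}^h \Bigl( g_{h+j} \bigl| \{v : y_v \geq h+1+j\} \bigr| - g_{h-j} \bigl| \{v : y_v \leq h-j\} \bigr| \Bigr).
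$$
If $y$ is feasible, every neighbor of a vertex with $y_v \leq h-j$ has value at least $h+1+j$. In a regular graph, a set of vertices has at least as many neighbors as members. So each term of the last sum is non-negative. It follows that a feasible profile $y$ has $\mu$-probability at most $\exp(-N \Lambda(h) - g_h |K(y)|)$.

Conversely, $x$ is feasible whenever $y_v \geq h+1$ on a fixed minimum vertex cover and $y_v \geq h$ elsewhere. Writing $\tau = \tau(H)$, we conclude that
\begin{equation}
\label{eq:sandwich}
e^{-N \Lambda(h) - g_h \tau} \ \leq \ \cZ \ \leq \ (a+1)^N e^{-N \Lambda(h) - g_h \tau}.
\end{equation}

\smallskip \noindent \emph{The reductions.} By \eqref{eq:g} and \eqref{eq:sandwich}, an estimate of $\cZ$ within a factor as large as $4^N$ determines $\tau$ up to an error of $3N \ln(a+1)/g_h < \epsilon_0 N/2$. This solves the problem of Theorem~\ref{thm:vc}, so $\mathrm{NP} \subseteq \mathrm{BPP}$ and hence $\mathrm{NP} = \mathrm{RP}$. Likewise,
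$$
\nu \bigl( |K(y)| \geq \tau + \epsilon_0 N \bigr) \leq (a+1)^N e^{-g_h \epsilon_0 N} \leq 2^{-7N}.
$$
So an approximate sampler yields a vertex cover of size less than $\tau + \epsilon_0 N$ with probability at least $1/2$, which again solves that problem.
\end{proof}

Fine smoothing does not make these counting instances easy. Take $a \geq 2$, lower the demands to $a - 1/2$, and let $\kappa \geq 4 \ln \Delta$ and $\eta = e^{-\kappa/2}$. Each smoothed constraint lies between $(1-\eta) \psi_k$ and $\psi_k + \eta$, where $\psi_k$ is the hard constraint. A binomial variable with mean at least $a$ has median at least $a$, so $\bE_\mu[\psi_k] \geq 1/2$. By Harris's inequality, deleting a row at most doubles the probability of feasibility. Expanding the product gives $(1-\eta)^m \cZ \leq \cZ_\kappa \leq (1 + 2\eta)^m \cZ$. Since $m \leq N \Delta^2/6$, the two quantities agree within a factor $e^{N/3}$, which the reduction tolerates.

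\subsection{Hardness from small coefficients}

We next show that $\Delta_1$ alone does not control sampling under hard constraints, although it does control the approximation ratio.

\begin{proposition}
\label{prop:tiny}
Fix any integer $a \geq 1$ and any rational $\alpha > 1$. The conclusion of Theorem~\ref{thm:hard} holds for the class of instances with rational entries in $[0,1]$, $\amin \geq a$ and $\Delta_1 = 1$.
\end{proposition}

\begin{proof}
Let $r = \lceil 2 \alpha (a+1) \rceil$, let $X \sim \text{Binomial}(r, 1/2)$, and put $\rho = \Pr(X \geq a+1)/\Pr(X \geq a) < 1$. Given a $3$-regular graph $H$ on $N$ vertices, let $\lambda = 8^{-N}$. Choose $R = O(N^2)$ with $\rho^R \leq \lambda^{N+1}$, and let $\eta = 1/(3R)$.

Each vertex $v$ gets a variable $x_v$ with $p_v = \lambda/(1+\lambda)$. Each edge $uv$ gets $R$ rows of the form
$$
X' + \eta x_u + \eta x_v \geq a + \eta,
$$
where $X'$ is a sum of $r$ variables private to the row, each with $p_i = 1/2$. Then $\Delta_1 = 1$, and $\hat x = p/\alpha$ is a fractional solution.

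Such a row holds if and only if $X' \geq a+1$, or $X' = a$ and $x_u + x_v \geq 1$. Sum out the private variables. Up to a known common factor, a vertex set $K$ that leaves $q$ edges uncovered has weight $\lambda^{|K|} \rho^{Rq}$. Minimum vertex covers have weight $\lambda^{\tau(H)}$, and all other sets have weight at most $\lambda^{\tau(H)+1}$. So a sample from $\nu$ gives a minimum vertex cover with probability at least $1 - 4^{-N}$. The total weight lies between $\lambda^{\tau(H)}$ and $2^N \lambda^{\tau(H)}$, so a factor-two estimate of $\cZ$ determines $\tau(H)$.
\end{proof}

\section{Negative correlation for the conditioned distribution}
\label{sec:neg}

The distribution $\nu$ has the same kind of correlation bound that \cite{CHS} prove for their algorithm. This is a monotone counterpart of the bounds on the LLL distribution in \cite{HSS}. It involves $\chi_k$ where \eqref{eq:crit} involves $\sqrt{\chi_k}$, which accounts for the gap between $\gamma$ and $2 \gamma$.

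\begin{proposition}
In the setting of Section~\ref{sec:alg}, suppose that $\cZ > 0$ and that $\epsilon_i = \sum_k M_{ki} \chi_k$ is less than one for all $i$. Then every $R \subseteq [n]$ satisfies
$$
\nu \Bigl( \bigwedge_{i \in R} x_i = 1 \Bigr) \leq \prod_{i \in R} \frac{p_i}{1 - \epsilon_i}.
$$
\end{proposition}

\begin{proof}
Fix $i$, and let $\bE'$ be expectation under $\mu$ with some set of other variables pinned to one. By \eqref{eq:con},
$$
\bE'[w] \geq \bE' \Bigl[ w(x^{i \to 1}) \Bigl( 1 - (1-p_i) \sum_k M_{ki} f_k(x^{i \to 0}) \Bigr) \Bigr].
$$
Both factors are increasing, and $(1-p_i) \bE'[f_k(x^{i \to 0})] \leq \bE'[f_k] \leq \chi_k$. Harris's inequality gives $\bE'[w] \geq (1 - \epsilon_i) \bE'[w(x^{i \to 1})]$. Given the pinning, the $\nu$-probability of $x_i = 1$ is $p_i \bE'[w(x^{i \to 1})]/\bE'[w] \leq p_i/(1-\epsilon_i)$. Apply this to the elements of $R$ in turn.
\end{proof}

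For the CIPs of Proposition~\ref{prop:param}, we have $\epsilon_i \leq \kappa e^{-\amin (I(\alpha) - \gamma)}$. For fixed $\kappa$, this tends to zero as soon as $\amin (I(\alpha) - \gamma) \to \infty$. Every non-negative linear objective then has $\nu$-expectation at most $(1+o(1)) \alpha$ times its value at $\hat x$. Objectives with coefficients in $[0,1]$ also obey upper-tail Chernoff bounds \cite{PS97}, so several objectives can be handled simultaneously, as in \cite{CHS}.

\appendix

\section{Comparison with the sampling Lov\'{a}sz Local Lemma}
\label{app:lll}

Suppose that each hard constraint has $r$ variables and each variable lies in $\Delta$ constraints. The dependency degree can be about $r \Delta$, so the criterion $\chi D^2 \lesssim 1$ becomes $\chi \Delta^2 r^2 \lesssim 1$. Ours is $\chi \Delta^2 W^4 \lesssim 1$, where $W - 1$ is the expected number of ones in a constraint. For a tight row of a set multicover instance, $W = 1 + \alpha a_k$ whatever $r$ is.

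The difference matters even when $r$ is comparable to $\Delta$. Consider dominating sets of a $\Delta$-regular graph of girth at least five, with each vertex chosen with probability $\alpha/(\Delta+1)$. Here $D = \Delta^2$, so the criterion $\chi D^2 \lesssim 1$ requires $\alpha \geq (4 - o(1)) \ln \Delta$. Theorem~\ref{thm:cip} applies from $\alpha = (2 + o(1)) \ln \Delta$, and it does so for every $\Delta$-regular graph.

Our criterion does not subsume the earlier ones. It needs monotonicity. When the $p_i$ are constants, $W$ has order $r$, and the results of \cite{HSZ, LWYZZ} are better by a polynomial factor in $r$.

We do not know whether the factor $W_k^2$ can be removed from \eqref{eq:crit}, and two cases remain open. The first is the location of the threshold when $\ln \amin$ is at least comparable to $\ln \Delta_1$, where the error terms in \eqref{eq:easy} and \eqref{eq:hard} are no longer of lower order. The second is the case of hard constraints with arbitrarily small coefficients but few non-zero entries in each column.

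\end{document}
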